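# Topology of the Admissible Set for Fractional Control Problems with Smooth Superlinear-Subcritical Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $(-\Delta)^s u=g(x,u)$, $0<s\le 1$, on a bounded connected Lipschitz domain of dimension $n\ge2$, with the nonlinearity as the control. Controls are smooth, superlinear and subcritical, with constants that may depend on the control. We show that if $k$ distinct nontrivial states are followed while the control is deformed, the only invariant is their pointwise order, among themselves and relative to zero. The path components of the space of such configurations correspond to the partial orders on $k+1$ points, and each is weakly contractible. In particular, the set of admissible pairs has exactly four components. The proof gives an $h$-principle in the energy norm. The count of four also holds for the controls $a(x)|t|^{q-2}t$ with $a$ smooth and positive.

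## 1. Introduction

This paper asks which states of a semilinear fractional equation can be deformed into one another by varying the nonlinearity. The state equation is
$$(-\Delta)^s u=g(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^n\setminus\Omega, \tag{1.1}$$
where $0<s\le1$, $n\ge2$, and $\Omega$ is a bounded connected Lipschitz domain.

Siktar [17] takes (1.1), and its analogue for general kernels, as the constraint of an optimal control problem in which $g$ itself is the control. The controls form a convex set. However, each control has several states, and the set $\mathcal A$ of admissible pairs $(u,g)$ is not convex. We ask what shape $\mathcal A$ has. Since the model is meant to choose among coexisting states, we also consider the space $\mathcal A_k$ of controls equipped with $k$ distinct nontrivial states $u_1,\dots,u_k$.

We use smooth controls satisfying the conditions of [17], without fixing the constants in those conditions. Our results are as follows.

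- The path components of $\mathcal A_k$ correspond to the partial orders that $0,u_1,\dots,u_k$ can form. Every partial order occurs, so for $k=1,2,3$ there are $3$, $19$, $219$ components. All are weakly contractible (Theorem 4.2).
- Any finite-dimensional continuous family of tuples that respects an order can be approximated in the energy norm by states of a continuous family of controls, relative to the boundary of the parameter ball (Theorem 4.1).
- For one state, the same classification holds within the Lane–Emden controls $a(x)|t|^{q-2}t$ with $a$ smooth and positive. Thus any two sign-changing solutions can be joined by deforming $a$ (Theorem 4.3).

Minimax methods give a positive and a negative state [1, 16], and under further hypotheses a third nontrivial one [19]. The set of pairs has mostly been studied locally, by the transversality methods of Uhlenbeck [18] and Saut and Temam [15]. The closest global results we know concern ordinary differential equations, where the picture is the opposite of ours. There the number of zeros separates infinitely many branches [12], and several solutions form a braid that carries further invariants [8]; see [14] for recent work on the components of a one-parameter problem. Coron and Trélat [4] showed why components matter in control: they steer a one-dimensional heat equation between any two steady states in the same component. We know of no earlier determination of the components for (1.1).

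The main obstacle is the maximum principle, which restricts where a new nodal domain can appear. We avoid it by creating very concentrated sources where the desired sign is already present, and then carrying them to where they are needed. Replacing a diffuse term by many small obstacles goes back to Cioranescu and Murat [3]. We place our sources by Maurey's averaging argument [11]. The form of Theorem 4.1 is modeled on Gromov's dense parametric $h$-principle [9].

Section 2 fixes notation, states the problems and collects background. Section 3 contains the constructions. Section 4 proves the main theorems and discusses their consequences and limitations.

## 2. Preliminaries

### 2.1. Notation

Let $n,s,\Omega$ be as above, and fix $q>2$ with $(n-2s)q<2n$. Put $L=(-\Delta)^s$ and
$$X=\{u\in H^s(\mathbb R^n): u=0\text{ a.e. outside }\Omega\},\qquad \mathcal E(u,v)=\int_{\mathbb R^n} L^{1/2}u\,L^{1/2}v,\qquad [u]^2=\mathcal E(u,u).$$
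We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $C_0(\Omega)$ for the continuous functions vanishing on $\partial\Omega$. The norm of a vector is the largest norm of its entries. The solution in $X$ of $Lu=f$ is denoted $Gf$. We call $f$ a *source* and $Gf$ its *potential*.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. The closed unit ball of $\mathbb R^d$ is $D$, and $S=\partial D$. For $d=0$, $D$ is a point and $S$ is empty. A space is *weakly contractible* if, for every $d\ge0$, each continuous map of $S$ into it extends to $D$.

**Assumption 2.1 (Controls).** The set $Z$ consists of all $g\in C^\infty(\overline\Omega\times\mathbb R)$ such that:

- **Z1.** $|g(x,t)|\le a_1+a_2|t|^{q-1}$ for some $a_1,a_2>0$.
- **Z2.** $g(x,0)=\partial_tg(x,0)=0$.
- **Z3.** For some $\mu>2$ and $\omega>0$, we have $0<\mu\int_0^tg(x,\tau)\,d\tau\le tg(x,t)$ whenever $x\in\Omega$ and $|t|\ge\omega$.

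Its topology is given by the norm $\sup |g|/(1+|t|^{q-1})$ together with $C^\infty$ convergence on compact subsets of $\overline\Omega\times\mathbb R$.

For $n>2$, these are the smooth controls that are admissible in [17] for some choice of constants. The set $Z$ is convex. Conditions Z1 and Z3 survive the addition of a function in $C_c^\infty(\Omega\times\mathbb R)$, with any smaller exponent $\mu>2$.

### 2.2. Problem Statements

A *state* of $g$ is a weak solution $u\in X$ of (1.1). Let $\mathcal A\subset X\times Z$ be the set of pairs $(u,g)$ in which $u$ is a state of $g$.

For $k\ge1$, a bold letter denotes a vector $\mathbf u=(u_0,\dots,u_k)$, always with $u_0=0$. Let $\mathcal A_k$ be the set of pairs $(\mathbf u,g)$ such that $g\in Z$ and $u_0,\dots,u_k$ are distinct states of $g$.

**Problem 2.2 (General controls).** Determine the path components and homotopy groups of $\mathcal A$ and $\mathcal A_k$.

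**Problem 2.3 (Power controls).** Do the same for
$$\mathcal P=\{(u,a)\in X\times C^\infty(\overline\Omega):\ a>0\text{ on }\overline\Omega,\ \ Lu=a|u|^{q-2}u\}.$$

For a partial order $\preceq$ on $\{0,\dots,k\}$, define
$$\mathcal A_\preceq=\{(\mathbf u,g)\in\mathcal A_k:\ u_i\le u_j\iff i\preceq j\},\qquad X_\preceq=\{\mathbf v\in\{0\}\times X^k:\ i\preceq j\Rightarrow v_i\le v_j\}.$$
The sets $\mathcal A_\preceq$ partition $\mathcal A_k$. Each $X_\preceq$ is a closed convex cone.

### 2.3. Background Results

Fix a finite $p>\max\{2,n/(2s)\}$.

**Lemma 2.4.** *The following hold.*

- **P1.** *$C_c^\infty(\Omega)$ is dense in $X$, and $X$ embeds compactly in $L^q$. The operator $G$ is bounded from $L^1$ to $L^1$, from $L^2$ to $X$, and from $L^p$ to $C_0(\Omega)$. Its kernel is positive and differs from the fundamental solution of $L$ by a function that is locally bounded in $\Omega\times\Omega$.*
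- **P2.** *If $f$ is bounded, $w=Gf\ge0$, $w\not\equiv0$ and $f\ge-Cw$, then $w>0$ in $\Omega$.*
- **P3.** *The state depends continuously, as an element of $C_0(\Omega)$, on the pair in $\mathcal A$ or $\mathcal P$. A solution $u\in X\cap C_0(\Omega)$ of $Lu=F(x,u)$ is smooth wherever $F$ is smooth near the graph of $u$, with locally uniform estimates.*
- **P4.** *If $0\ne w\in X\cap C_0(\Omega)$ solves $Lw=Ww$ with $W\in C^\infty(\Omega)\cap L^\infty$, then the zero set of $w$ in $\Omega$ has measure zero.*

These facts are classical for $s=1$. For $s<1$, see [2, 7] for P1 and P2. Statement P3 follows from the subcritical $L^\infty$ bound [10], P1, and interior Schauder estimates [13]. Statement P4 is unique continuation from sets of positive measure; see [5] for $s<1$ and [6] for $s=1$.

**Lemma 2.5.** *Let $f$ denote a bounded source.*

*(a) If $f=0$ outside a nonempty compact set $F\subset\Omega$ and $Gf>0$ on $F$, then $Gf>0$ in $\Omega$.*

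*(b) For $A,\eta>0$ there is $\eta'>0$ such that $f\ge-A$ and $\|Gf\|_2\le\eta'$ imply $Gf\ge-\eta$.*

*(c) For $w\in C_0(\Omega)$ and $\eta>0$, put $\chi=1-\zeta(|w|/\eta)$. Then $|w|\le2\eta$ where $\chi\neq0$, and $r=G((1-\chi)f)$ satisfies*
$$\|r\|_\infty+[r]\le C\|f\|_\infty(\|w\|_2/\eta)^{2/p}.$$

*(d) There is $C_*=C_*(n,s)$ with the following property. For a compact $F\subset\Omega$ and all small $\rho>0$, there is $0\le\xi\in C_c^\infty(B_\rho)$, of mass $m=\int\xi$, whose translates $\xi_y=\xi(\cdot-y)$, $y\in F$, satisfy*
$$G\xi_y\ge1\ \text{ on }B_\rho(y),\qquad [G\xi_y]^2\le C_*m.$$
*Moreover $m\to0$ as $\rho\to0$.*

We call $\xi_y$ a *needle* of radius $\rho$.

*Proof.* (a) Testing with $(Gf)^-$ gives $Gf\ge0$, and P2 applies.

(b) Let $E=\{Gf<-\eta/2\}$ and $v=G(f+A1_E)$. The source of $v$ is nonnegative on $E$, which contains $\{v<-\eta/2\}$. Testing with $(v+\eta/2)^-$ gives $v\ge-\eta/2$. Hence $Gf\ge-\eta/2-CA|E|^{1/p}$, and $|E|\le(2\eta'/\eta)^2$.

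(c) Use P1 and the bound $|\{\chi\ne1\}|\le\|w\|_2^2/\eta^2$.

(d) Put $\Gamma=\rho^{2s-n}$, or $\Gamma=\log(1/\rho)$ if $(n,s)=(2,1)$. By P1, for small $\rho$ the potential of a standard mollifier on $B_\rho(y)$ lies between $c\Gamma$ and $C\Gamma$ on that ball. The constants depend only on $n,s$. Divide the mollifier by $c\Gamma$ and use $[G\xi_y]^2=\int\xi_yG\xi_y$. ∎

**Lemma 2.6 (Order is conserved).** *Each $\mathcal A_\preceq$ is open in $\mathcal A_k$, and on it $u_i>u_j$ in $\Omega$ whenever $i\succ j$. In both $\mathcal A$ and $\mathcal P$, the pairs with zero, positive, negative and sign-changing states form four open sets that partition the space.*

*Proof.* A difference $w=u_i-u_j$, $i\ne j$, solves $Lw=Ww$, where $W$ is bounded locally uniformly in the pair. By P3, taking a negative value is an open condition.

Suppose instead that $w\ge0$. Then $w>0$ by P2, so a nearby difference $w'$ is negative only on a set $N$ of small measure. Testing with $v=(w')^-$ gives
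$$[v]^2\le C\|v\|_2^2\le C|N|^{1-2/q}[v]^2,$$
so $v=0$. The same argument applies to a nonzero state in $\mathcal P$.

Finally, near a pair with zero state, $|Lu|\le\delta|u|$ with $\delta$ as small as we wish. This forces $u=0$. ∎

## 3. Foundations

Let $Y$ be a compact polyhedron of dimension $d$. A *family* over $Y$ is a map $z\mapsto f_z\in C_c(\Omega)$, continuous in the uniform norm, with all supports in one compact subset of $\Omega$. It is *smooth* if it is continuous into $C^\infty(\Omega)$. We often omit $z$. All smallness statements are uniform in $z$.

We repeatedly use one observation. If every member of a compact subset of $C_0(\Omega)$ is positive somewhere, this remains true after perturbations that are sufficiently small in $L^2$. Indeed, the $L^2$ norms of the positive parts have a positive lower bound.

### 3.1. Replacing a Source by Moving Needles

**Lemma 3.1.** *Let $\nu\ge0$ be a family, let $\gamma:Y\to C_0(\Omega)$ be continuous, and let $h>0$. Assume that:*

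- *$\gamma_z(x)\ge-h$ whenever $\nu_z(x)\ne0$;*
- *$\gamma_z$ is positive somewhere for each $z$ in the closure $Y'$ of $\{z:\nu_z\not\equiv0\}$.*

*Then there are $\kappa>0$ and a compact $F\subset\Omega$ with the following property. For every $\eta>0$ there is a family $\tilde\nu\ge0$, supported in $F$ and zero whenever $\nu_z\equiv0$, such that $w=G(\tilde\nu-\nu)$ satisfies*
$$\|w\|_2\le\eta,\qquad w\ge-\eta,\qquad [w]\le C(h\|\nu\|_1)^{1/2}+\eta,\qquad \gamma+w\ge\kappa\ \text{ where }\tilde\nu\ne0 .$$
*Here $C$ depends only on $n,s,d$.*

*Proof.* By compactness, there are $\kappa\in(0,h]$ and a connected open set $\Omega'\Subset\Omega$, containing all supports of $\nu$, such that $\sup_{\Omega'}\gamma_z>3\kappa$ for $z\in Y'$. Let $F\subset\Omega$ be a compact neighborhood of $\overline{\Omega'}$. Put
$$H=4h,\qquad M=H+\max_z\|\gamma_z\|_\infty.$$
We choose a small $\varepsilon>0$, then a triangulation of $Y$, and last the needle radius $\rho$.

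*Step 1: finitely many profiles.* Let $z_\ell$ be the vertices and $\theta_\ell$ their barycentric coordinates. At most $d+1$ of the $\theta_\ell$ are nonzero at any point. Take the triangulation so fine that, on the support of $\theta_\ell$,
$$\|\nu_z-\nu_{z_\ell}\|_\infty<\varepsilon,\qquad\|\gamma_z-\gamma_{z_\ell}\|_\infty<\kappa.$$
Set $\sigma_\ell=(\nu_{z_\ell}-\varepsilon)^+$. If $\theta_\ell(z)>0$, then $\sigma_\ell\le\nu_z\le\sigma_\ell+2\varepsilon$, and $\nu_z>0$ on $\operatorname{supp}\sigma_\ell$.

Discard the indices with $\sigma_\ell\equiv0$. For the others, put $\pi_\ell=\sigma_\ell/\|\sigma_\ell\|_1$ and choose $x_\ell\in\Omega'$ with $\gamma_{z_\ell}(x_\ell)>3\kappa$. For small $\rho$, whenever $\theta_\ell(z)>0$,
$$\gamma_z\ge2\kappa\ \text{ on }B_\rho(x_\ell),\qquad \gamma_z\ge-2h\ \text{ within distance }\rho\text{ of }\operatorname{supp}\sigma_\ell. \tag{3.1}$$

*Step 2: destinations.* Use the Hilbert norm $|v|_\varepsilon^2=[v]^2+\varepsilon^{-2}\|v\|_2^2$. The compact embedding gives $\|v\|_2\le\frac\varepsilon2[v]+C_\varepsilon\|v\|_1$. Since $\|G\xi_y\|_1\le Cm$, it follows that $|G\xi_y|_\varepsilon^2\le2C_*m$ for small $\rho$.

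If $y$ has density $\pi_\ell$, then $G(\xi_y-\xi*\pi_\ell)$ has mean zero and mean square norm at most $2C_*m$. Adding it to a fixed vector therefore raises the squared norm by at most $2C_*m$ on average. So we can successively choose $y_{\ell1},y_{\ell2},\ldots\in\operatorname{supp}\sigma_\ell$ with
$$\Big|\sum_{j\le J}G(\xi_{y_{\ell j}}-\xi*\pi_\ell)\Big|_\varepsilon^2\le2C_*mJ\qquad\text{for all }J. \tag{3.2}$$

*Step 3: motion.* Let $P_{\ell j}(t)$ be a continuous path of sources, equal to $0$ for $t\le0$ and to $H\xi_{y_{\ell j}}$ for $t\ge1$. In between, it passes through three stages:

1. $c\,\xi_{x_\ell}$, with $c$ increasing from $0$ to $M$;
2. $M\xi_y$, with $y$ moving in $\Omega'$ from $x_\ell$ to $y_{\ell j}$;
3. $c\,\xi_{y_{\ell j}}$, with $c$ decreasing from $M$ to $H$.

By (3.1), Lemma 2.5(d) and the choice of $M$, every value $P$ of this path satisfies
$$\gamma_z+GP\ge2\kappa\ \text{ where }P\ne0,\qquad\text{provided }\theta_\ell(z)>0. \tag{3.3}$$
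Define
$$N_\ell(z)=\frac{\theta_\ell(z)\|\sigma_\ell\|_1}{Hm},\qquad \tilde\nu_z=\sum_\ell\sum_{j\ge1}P_{\ell j}\big(N_\ell(z)-j+1\big).$$
This sum is finite and continuous in $z$. It vanishes when $\nu_z\equiv0$.

*Step 4: estimates.* With $J_\ell=\lfloor N_\ell\rfloor$, we have
$$\begin{aligned}\tilde\nu-\nu={}&H\sum_\ell\sum_{j\le J_\ell}(\xi_{y_{\ell j}}-\xi*\pi_\ell)\\&+\sum_\ell\Big(P_{\ell,J_\ell+1}(N_\ell-J_\ell)-(N_\ell-J_\ell)H\,\xi*\pi_\ell\Big)+\Big(\sum_\ell\theta_\ell\,\frac{\xi}{m}*\sigma_\ell-\nu\Big).\end{aligned}$$
By (3.2), the potential of the first term has $|\cdot|_\varepsilon$ norm at most
$$H\sum_\ell(2C_*mN_\ell)^{1/2}\le\big(2(d+1)C_*H\|\nu\|_1\big)^{1/2}.$$
The potential of the second has energy norm at most $2(d+1)M(C_*m)^{1/2}$. For small $\rho$, the third term is bounded pointwise by $3\varepsilon$. Hence, for small $\rho$,
$$\|w\|_2\le C'\varepsilon,\qquad[w]\le C(h\|\nu\|_1)^{1/2}+C'\varepsilon,$$
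with $C'$ independent of $\varepsilon$. Likewise $\|w-GP\|_2\le2C'\varepsilon$ for any single summand $P$ of $\tilde\nu$.

The sources of $w$ and of $w-GP$ are at least $-\nu$. For small $\varepsilon$, Lemma 2.5(b) therefore gives $w\ge-\eta$ and $w-GP\ge-\kappa$. Together with (3.3), this proves the last assertion. ∎

### 3.2. Construction of Separated Families

Two states of one control must have equal sources where they meet. We now arrange a robust form of this condition.

Fix a partial order $\preceq$. An *upper set* is a nonempty proper subset $I\subset\{0,\dots,k\}$ such that $i\succeq j\in I$ implies $i\in I$. For any subset $I$, let $\mathbf b_I$ be the vector with entries $1_I(i)-1_I(0)$. For nonempty proper $I$, put
$$\gamma_I(\mathbf u)=\min_{i\in I}u_i-\max_{j\notin I}u_j,\qquad\text{so that}\qquad\gamma_I(\mathbf u+w\mathbf b_I)=\gamma_I(\mathbf u)+w.$$
We say that $I$ is *exposed* if $\gamma_I(\mathbf u)$ is positive somewhere.

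For a vector family $\mathbf f$ with potential $\mathbf u$, we use the following terms.

- $\mathbf f$ is *ordered* if $u_i>u_j$ throughout $\Omega$ whenever $i\succ j$.
- $\mathbf f$ has *type* $\preceq$ if it is ordered and $u_i>u_j$ somewhere whenever $i\not\preceq j$. An ordered family with all upper sets exposed has type $\preceq$.
- A vector family $\mathbf e$ is *compatible* with $\mathbf u$ if, for some $\kappa>0$, we have $|u_i-u_j|\ge\kappa$ at every $(z,x)$ where $e_i\ne e_j$. It is *strongly compatible* if $u_i-u_j\ge\kappa$ wherever $e_i>e_j$. Both properties are preserved by finite sums.
- $\mathbf f$ is *(strongly) separated* if it has type $\preceq$ and is (strongly) compatible with its own potential.

**Lemma 3.2 (Repair).** *Let $\mathbf f=\mathbf e+\sum_I\nu_I\mathbf b_I$ have type $\preceq$, where the sum is over upper sets. Suppose that $\mathbf e$ is (strongly) compatible with $\mathbf u=G\mathbf f$. Suppose also that each pair $(\nu_I,\gamma_I(\mathbf u))$ satisfies the hypotheses of Lemma 3.1, with the same $h$.*

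*Then for every $\eta>0$ there is a (strongly) separated family, equal to $\mathbf f_z$ whenever all $\nu_{I,z}\equiv0$, whose potential $\tilde{\mathbf u}$ satisfies*
$$\|\tilde{\mathbf u}-\mathbf u\|_2\le\eta,\qquad[\tilde{\mathbf u}-\mathbf u]\le C\big(h\max_I\|\nu_I\|_1\big)^{1/2}+\eta,\qquad C=C(n,s,d,k).$$

*Proof.* Fix $I$, and take $\kappa,F$ from Lemma 3.1. Enlarge $F$ to contain the supports of all the given sources. Choose a small $\eta_1$, and apply Lemma 3.1 with a much smaller tolerance to obtain $\tilde\nu$ and $w$. Set
$$\chi=1-\zeta(|w|/\eta_1),\qquad \mathbf f'=\chi(\mathbf f-\nu_I\mathbf b_I)+\tilde\nu\,\mathbf b_I.$$
By Lemma 2.5(c), the new potential is
$$\mathbf u'=\mathbf u+w\mathbf b_I+\mathbf r,\qquad\|\mathbf r\|_\infty+[\mathbf r]\le\eta_1.$$
For small $\eta_1$, the following hold.

- Where $\chi\ne0$, we have $|\mathbf u'-\mathbf u|\le3\eta_1$. So $\chi\mathbf e$ is (strongly) compatible with $\mathbf u'$, and $\gamma_J(\mathbf u')\ge-2h$ where $\chi\nu_J\ne0$.
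- Where $\tilde\nu\ne0$, we have $\gamma_I(\mathbf u')\ge\kappa-2\eta_1$. So $\tilde\nu\,\mathbf b_I$ is strongly compatible with $\mathbf u'$.
- If $i\succ j$, then $1_I(i)\ge1_I(j)$. Thus $u_i'-u_j'\ge u_i-u_j-3\eta_1>0$ on $F$, and $\mathbf f'$ is ordered by Lemma 2.5(a).
- The type and the required exposures persist, because $\mathbf u'-\mathbf u$ is small in $L^2$.

Hence $\mathbf f'$ satisfies the hypotheses with $\mathbf e'=\chi\mathbf e+\tilde\nu\,\mathbf b_I$, with $\nu_I'=0$, with $\nu_J'=\chi\nu_J$ for $J\ne I$, and with $2h$ in place of $h$. If $\nu_{I,z}\equiv0$, then $w_z=0$ and nothing changes at $z$. Repeat for each upper set. ∎

To use this lemma, we need all upper sets to be exposed.

**Lemma 3.3 (Exposure).** *Every separated family over $S$ is the initial value of a separated family over $S\times[0,1]$ in which all upper sets are exposed at the final time. The change in potential can be made arbitrarily small in $X$.*

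*Proof.* If $i\not\preceq j$, choose $x$ with $u_i(x)>u_j(x)$. Then $\{l:u_l(x)\ge u_i(x)\}$ is an exposed upper set containing $i$ but not $j$. So each proper set $\{l:l\succeq i\}$ is an intersection of exposed sets. Every upper set is a union of these.

By compactness, there are closed sets $S_I\subset S$ such that $I$ is exposed on $S_I$ and, for each $z$, the sets $I$ with $z\in S_I$ generate all upper sets in this way.

It now suffices to perform the following operation finitely many times. Given upper sets $I,J$, expose $I\cap J$ and $I\cup J$ on $T=S_I\cap S_J$, when these sets are nonempty and proper. If the change is small enough, exposures already obtained on closed sets persist.

Choose a continuous $\theta:S\to[0,1]$, equal to $1$ on $T$ and supported where $I$ is exposed. Choose a finite set $Q\subset\Omega$ with $\max_Q\gamma_J(\mathbf u_z)>0$ for all $z\in T$. Let $M=1+\max_{z,i,j}\|u_{i,z}-u_{j,z}\|_\infty$. For $\tau\in[0,1]$, put
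$$\nu=\tau\theta(z)M\sum_{y\in Q}\xi_y,\qquad\chi=1-\zeta(G\nu/\eta),\qquad\mathbf f'=\chi\mathbf f+\nu\mathbf b_I.$$
Take $\eta$ small, and then $\rho$ small. As in the preceding proof, $\mathbf f'$ has type $\preceq$, its potential is $\mathbf u'=\mathbf u+(G\nu)\mathbf b_I+O(\eta)$, and $\chi\mathbf f$ is compatible with $\mathbf u'$. Also $\mathbf u'$ is close to $\mathbf u$ in $X$.

Let $\tau=1$ and $z\in T$, and take $y\in Q$ maximizing $\gamma_J(\mathbf u_z)$. Since $G\nu(y)\ge M$, at $y$ all entries indexed by $I$ now exceed all the others. Within $I$, and within its complement, the entries indexed by $J$ are still the larger ones. So $I\cap J$ and $I\cup J$ are exposed.

Finally, apply Lemma 3.2 to $\mathbf f'$ with $h=M$, and with a tolerance small enough to preserve these exposures. The energy error is small because $\|\nu\|_1\to0$ as $\rho\to0$. Nothing changes at $\tau=0$. ∎

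Below, we place homotopies over $S$ on thin collars of $S$ in $D$. A given continuous map on $D$ varies arbitrarily little across such a collar, and what remains of $D$ is again a ball.

**Proposition 3.4 (Extension).** *(a) Let $\mathbf v:D\to X_\preceq$ be continuous. Any smooth separated family $\boldsymbol\phi$ over $S$ with $[G\boldsymbol\phi_z-\mathbf v_z]<\varepsilon$ extends to a smooth separated family over $D$ satisfying the same inequality.*

*(b) Let $k=1$, with $0$ and $1$ incomparable. Then (a) holds for strongly separated families, with $L^2(\Omega)$ and its norm in place of $X$.*

*Proof. Step 1: an ordered extension.* We first show that potentials of ordered sources are dense in $X_\preceq$. Every $\mathbf v\in X_\preceq$ satisfies
$$\mathbf v=\sum_I\gamma_I(\mathbf v)^+\,\mathbf b_I,$$
summed over upper sets. So it suffices to approximate a nonnegative $v\in X$ by strictly positive potentials of sources in $C_c^\infty(\Omega)$.

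We may assume $0\le v\in C_c^\infty(\Omega)$. Then $Lv\le0$ outside $\operatorname{supp}v$. Let $\chi\in C_c^\infty(\Omega;[0,1])$ equal $1$ on that support. Then $G(\chi Lv)\ge v$, and $G(\chi Lv)\to v$ as $\chi\to1$. Adding a small nonzero nonnegative source gives strict positivity. This proves density.

In (a), use Lemma 3.3 on a collar, so that we may assume all upper sets are exposed on $S$. In (b) they already are. Extend the boundary family to be radially constant on a thin closed collar $N$. Density and a partition of unity then extend it to an ordered family on $D$ satisfying the required inequality.

*Step 2: exposure in the interior.* Take a continuous $\theta:D\to[0,1]$ that is $0$ near $S$ and $1$ outside $N$. Fix $y\in\Omega$. For each upper set $I$ in turn, add $\theta M\xi_y\mathbf b_I$. Choose $M$ large enough to expose $I$ outside $N$. Then choose $\rho$ small enough to preserve the inequality and all earlier exposures. The resulting family $\mathbf f$ is ordered, and all upper sets are exposed for every $z$.

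*Step 3: separation.* Take a continuous $\theta':D\to[0,1]$, equal to $1$ on $S$ and supported where $\theta=0$. Then $\theta'\mathbf f$ is (strongly) compatible with $\mathbf u=G\mathbf f$.

In (b), write
$$\mathbf f=\theta'\mathbf f+(1-\theta')f_1^+\mathbf b_{\{1\}}+(1-\theta')f_1^-\mathbf b_{\{0\}},$$
and apply the $L^2$ estimate of Lemma 3.2 with $h=\max_z\|\mathbf u_z\|_\infty$.

In (a), let $h>0$. At a given point $(z,x)$, put $J_i=\{j:u_j>u_i\}$ and $I_i=J_i\cup\{i\}$. Since $\mathbf f$ is ordered, each proper $I_i$ is an upper set. In a neighborhood of $(z,x)$ we have $\gamma_{I_i}(\mathbf u)\ge-h$, while $\gamma_{J_i}(\mathbf u)$ has a positive lower bound. Empty and full sets may be omitted, because their vectors $\mathbf b$ vanish.

With $c_i=f_i-\min_jf_j\ge0$, we have the identity
$$\mathbf f=\sum_ic_i\mathbf b_{I_i}-\sum_ic_i\mathbf b_{J_i}.$$
The second sum is compatible with $\mathbf u$ in that neighborhood. Patch these identities by a finite partition of unity on $D\times F$, where the compact set $F\subset\Omega$ contains all supports. Multiply by $1-\theta'$ and add $\theta'\mathbf f$.

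This gives a decomposition as in Lemma 3.2. Its coefficients $\nu_I$ vanish on $S$ and are bounded by $2(k+1)\|\mathbf f\|_\infty$, independently of $h$. Taking $h$ small makes the energy error in that lemma arbitrarily small.

*Step 4: smoothing.* We now have a (strongly) separated extension $\mathbf f$ of $\boldsymbol\phi$ to the original ball. Replace it by
$$\vartheta(z)\boldsymbol\phi_{z/|z|}+(1-\vartheta(z))\,\mathbf f_z*\varrho.$$
Here $\varrho$ is a narrow nonnegative mollifier, and $\vartheta:D\to[0,1]$ is continuous, equals $1$ on $S$, and is supported in a thin collar.

The new family is smooth and uniformly close to $\mathbf f$. If its $i$-th entry exceeds its $j$-th at $(z,x)$, then $f_i>f_j$ at a nearby point. So (strong) compatibility persists by uniform continuity. The type persists by Lemma 2.5(a) and closeness in $L^2$. ∎

### 3.3. Passing Between Sources and Controls

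**Lemma 3.5.** *(a) For every smooth separated family $\boldsymbol\phi$ over $Y$, there is a continuous $g:Y\to Z$ with $(G\boldsymbol\phi_z,g_z)\in\mathcal A_\preceq$.*

*(b) Every continuous map $S\to\mathcal A_\preceq$ is homotopic in $\mathcal A_\preceq$ to one whose states are the potentials of a smooth separated family. The homotopy can be chosen to move the states arbitrarily little in $X$.*

*Proof.* Suppose that $\phi_i=\phi_j$ wherever $|u_i-u_j|\le\delta$. Put $\beta_i=1-\zeta(4|t-u_i(x)|/\delta)$, choose $R>\delta+\max_z\|\mathbf u_z\|_\infty$, and define
$$\hat g(x,t)=\sum_{i=0}^k\phi_i(x)\,\beta_i\prod_{j<i}(1-\beta_j)+\zeta(|t|/R)\,|t|^{q-2}t. \tag{3.4}$$
If $|t-u_l(x)|\le\delta/4$, the weights in the sum add up to $1$. Only indices with $|u_i-u_l|<\delta$ contribute. Therefore
$$\hat g(x,t)=\phi_l(x)\qquad\text{for }|t-u_l(x)|\le\delta/4. \tag{3.5}$$
In particular, $\hat g$ vanishes near $t=0$.

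(a) Apply (3.4) with $\mathbf u=G\boldsymbol\phi$ and small $\delta$. By P3 and the compact support of $\boldsymbol\phi$, this defines a continuous map into $Z$.

(b) Let $(\mathbf u,g)$ be the given map. Put $f_i=g(\cdot,u_i)$ and
$$E=\{x\in\Omega:\min_{i\ne j}|u_i-u_j|\le3\delta\}.$$
By P3 and P4, applied to the differences $u_i-u_j$, the measure $|E|$ decreases to $0$ with $\delta$. It is upper semicontinuous in $z$, so the convergence is uniform by Dini's theorem.

There is a smooth map $\Pi:\mathbb R^{k+1}\to\mathbb R^{k+1}$ such that:

- $\Pi_0(t)=t_0$ and $|\Pi_i(t)-t_i|\le2k+1$;
- $\Pi_i(t)=\Pi_j(t)$ if $|t_i-t_j|\le1$;
- $\Pi(t)=t$ if $|t_i-t_j|>3$ for all $i\ne j$.

To construct it, consider the open unit cube centered at a point $t^*$. Group the indices by the equivalence relation generated by $|t_i^*-t_j^*|\le2$. On that cube, replace each coordinate by the one of least index in its class. These local maps have all three properties, and a smooth partition of unity preserves them.

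Set $\phi_i=g(x,\delta\Pi_i(\mathbf u/\delta))$. Then $\phi_0=0$, and $\phi_i=\phi_j$ where $|u_i-u_j|\le\delta$. In particular, $\phi_i$ vanishes near $\partial\Omega$, so $\boldsymbol\phi$ is a smooth family. Moreover $|\phi_i-f_i|\le C\delta1_E$.

Define $\hat g$ by (3.4), and put
$$\psi=\prod_{i<j}\zeta(|u_i-u_j|/\delta),\qquad g^1=g+\psi\sum_i\beta_i\,(f_i-g).$$
Then $g^1=(1-\psi)g+\psi f_l$ for $|t-u_l|\le\delta/4$. Hence $g^1\in Z$, and every $u_l$ is a state of $g^1$. The first part of the homotopy is the segment from $g$ to $g^1$, with the states fixed.

For the second part, let $g_\tau=(1-\tau)g^1+\tau\hat g$. Consider the map $v\mapsto G(g_\tau(\cdot,v))$ on the ball $\|v-u_l\|_\infty\le\delta/4$ of $C_0(\Omega)$. By (3.5), on this ball
$$g_\tau(\cdot,v)=(1-\tau)\big((1-\psi)g(\cdot,v)+\psi f_l\big)+\tau\phi_l.$$
Since $\psi=1$ outside $E$, the map has Lipschitz constant at most $C|E|^{1/p}$. It moves the center by at most $C\delta|E|^{1/p}$.

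For small $\delta$, it therefore has a unique fixed point $v_l$ in the ball. This depends continuously on $(z,\tau)$, in $C_0(\Omega)$ and hence in $X$, and $[v_l-u_l]\le C\delta$. It equals $u_l$ at $\tau=0$ and $G\phi_l$ at $\tau=1$. Also $v_0=0$.

The states remain distinct for small $\delta$, so the homotopy stays in $\mathcal A_\preceq$ by Lemma 2.6. Finally, $|G\phi_i-G\phi_j|\ge\delta/2$ wherever $\phi_i\ne\phi_j$. Thus $\boldsymbol\phi$ is separated. ∎

## 4. Topology of the Admissible Sets

### 4.1. Main Results

Throughout, $n\ge2$, $0<s\le1$, $\Omega$ is a bounded connected Lipschitz domain, and $q$ and $Z$ are as in Section 2.1.

**Theorem 4.1 ($h$-principle).** *Let $\preceq$ be a partial order on $\{0,\dots,k\}$, and let $\mathbf v:D\to X_\preceq$ be continuous. Let $g:S\to Z$ be continuous, with $(\mathbf v_z,g_z)\in\mathcal A_\preceq$ for $z\in S$. For every $\varepsilon>0$, this boundary map extends to a continuous map $(\mathbf u,g):D\to\mathcal A_\preceq$ with*
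$$[\mathbf u_z-\mathbf v_z]<\varepsilon\qquad\text{for all }z\in D.$$
*Consequently, for every relatively open $U\subset X_\preceq$, the projection*
$$\{(\mathbf u,g)\in\mathcal A_\preceq:\mathbf u\in U\}\longrightarrow U$$
*is a weak homotopy equivalence.*

*Proof.* Place the homotopy of Lemma 3.5(b) on a thin collar. Extend its final family of sources by Proposition 3.4(a), and supply controls by Lemma 3.5(a). At the interface there are now two controls with the same marked states. Join them by a segment on another thin collar. This proves the first assertion.

If $\mathbf v(D)\subset U$ and $\varepsilon$ is small, the straight-line homotopy from $\mathbf v$ to $\mathbf u$ stays in $U$ and is fixed on $S$. So every map of a ball into $U$ that is lifted on its boundary can be lifted up to homotopy relative to the boundary. This is the standard criterion for a weak homotopy equivalence. ∎

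**Theorem 4.2 (Components for general controls).** *The path components of $\mathcal A_k$ are exactly the sets $\mathcal A_\preceq$, one for each partial order on $\{0,\dots,k\}$. Each is nonempty and weakly contractible.*

*The set $\mathcal A$ has exactly four path components, formed by the zero, positive, negative and sign-changing states. Each is weakly contractible.*

*Proof.* The sets $\mathcal A_\preceq$ are disjoint and open by Lemma 2.6. Apply Theorem 4.1 with the convex set $U=X_\preceq$. The set $\mathcal A$ is the disjoint union of two open subsets, namely $\mathcal A_1$ and the convex set $\{0\}\times Z$. ∎

**Theorem 4.3 (Components for power controls).** *The set $\mathcal P$ has exactly four path components, formed by the zero, positive, negative and sign-changing states. Each is weakly contractible. The same holds for $\mathcal P\cap\{\|a\|_{C^1}\le R\}$, for every $R>0$.*

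*Moreover, for every open $U\subset L^2(\Omega)$, the projection from the sign-changing pairs of $\mathcal P$ with $u\in U$ to $U$ is a weak homotopy equivalence.*

*Proof.* The four sets are open by Lemma 2.6, and the zero pairs form a convex set. Let $(u,a)$ be a continuous map of $S$ into one of the other three. Write $N(t)=|t|^{q-2}t$.

For small $\delta$ and $0<\alpha\le\delta^{q-1}$, put
$$\psi=\zeta(|u|/\delta),\qquad\phi=\psi aN(u),\qquad b_\tau=(1-\tau)(1-\psi)a+\tau\alpha.$$
We have $\|G\phi-u\|_\infty+[G\phi-u]\le C\delta^{q-1}$. So $\phi$ is a smooth strongly separated family with the same sign type as $u$.

On the ball $\|v-u\|_\infty\le\delta/2$, the map $v\mapsto G(\phi+b_\tau N(v))$ has Lipschitz constant $O(\delta^{q-2})$. It moves the center by $O(\delta^{q-1})$. Its fixed point $v_\tau$ is continuous in $(z,\tau)$, equals $u$ at $\tau=0$, and stays within $O(\delta^{q-1})$ of $u$ in $X$.

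On $\operatorname{supp}\phi$, the function $v_\tau$ has the sign of $u$ and $|v_\tau|\ge\delta/2$. Define
$$a_\tau=b_\tau+\frac{\phi}{N(v_\tau)},$$
where the quotient is $0$ off $\operatorname{supp}\phi$. This coefficient is positive and equals $a$ at $\tau=0$. By P3, it depends continuously on $(z,\tau)$ in $C^\infty(\overline\Omega)$. So $(v_\tau,a_\tau)$ is a homotopy in $\mathcal P$.

Next, extend $\phi$ to a smooth strongly separated family $f$ over $D$. For sign-changing states, use Proposition 3.4(b). It also makes $Gf$ follow any prescribed continuous extension of $u$ in $L^2$. For positive states, interpolate radially to a fixed nonzero $f^*\ge0$ in $C_c^\infty(\Omega)$. The negative case is symmetric.

The family $f$ does not depend on $\alpha$, which we now take sufficiently small. By contraction, the equation $v=G(f+\alpha N(v))$ has a unique solution with $\|v-Gf\|_\infty\le1$. It equals $Gf+O(\alpha)$ and has the same sign type. With the coefficient $\alpha+f/N(v)$, it gives a continuous map $D\to\mathcal P$. By uniqueness, this map agrees with $(v_1,a_1)$ on $S$.

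This proves weak contractibility. The assertion about $U$ follows as in Theorem 4.1.

Finally, consider $(u,a)\mapsto(\lambda^{1/(q-2)}u,\ a/\lambda)$, with $\lambda$ increasing from $1$ to $\max\{1,\|a\|_{C^1}/R\}$. This is a deformation retraction of $\mathcal P$ onto $\mathcal P\cap\{\|a\|_{C^1}\le R\}$. ∎

### 4.2. Discussion

We record two consequences, under the same hypotheses. The first follows directly from Theorems 4.2 and 4.3.

**Corollary 4.4 (Exchanging states).** *Let $g\in Z$. Take two finite sets of its states, both containing $0$, and an order isomorphism between them that fixes $0$. Then there is a loop in $Z$, based at $g$, along which the first set moves through distinct states to the second, realizing that isomorphism.*

*Likewise, any two sign-changing states of $Lu=|u|^{q-2}u$, for instance $u$ and $-u$, are joined by a path of solutions along a loop of smooth positive coefficients.*

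The second concerns the tracking term of the cost in [17]. It follows from Theorem 4.1, with $k=1$ and $U$ the intersection of a ball with $X_\preceq$.

**Corollary 4.5 (Sublevel sets).** *For $u_{\rm des}\in X$ and $c>0$, the set $\{(u,g)\in\mathcal A:[u-u_{\rm des}]^2<c\}$ has at most four path components, all weakly contractible. Its sign-changing part is nonempty.*

We close with the limits of these results.

**Remark 4.6 (Dimension).** Let $n=s=1$. Zeros of nontrivial states are then simple, including those at the endpoints. Their number is locally constant and takes every value, so $\mathcal A$ has infinitely many components. The needles of Lemma 2.5(d) do not exist in this case.

**Remark 4.7 (Norm for power controls).** The last assertion of Theorem 4.3 is false with $X$ in place of $L^2$. Every state in $\mathcal P$ satisfies $\mathcal E(u,\varphi u)\ge0$ for $0\le\varphi\in C_c^\infty(\Omega)$, and this condition is closed in $X$. It fails for $u=Gf$ if $\varphi\not\equiv0$ and $f<0<Gf$ on $\operatorname{supp}\varphi$.

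**Remark 4.8 (Constants).** Suppose that $n>2$ and the boundary controls in Theorem 4.1 share an exponent $\mu$. By compactness and the form of the constructed controls, the extension then lies in a single admissible set of [17], with larger bounds and a smaller exponent.

The bounds cannot be fixed in advance. With $a_1,a_2$ fixed, bounded sets of states are precompact in $X$, so density fails. For fixed bounds, we have classified components only in the case covered by Theorem 4.3.

**Remark 4.9 (Scope).** Our paths may pass through degenerate states, and we make no assertion about their dynamical stability. The proofs use interior smoothness, unique continuation and the local behavior of the Green function. They do not cover the rough kernels or the merely $W^{1,r}$ controls that [17] also allows.
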